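\documentclass[a4paper]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\yb}{\overline{y}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\avg}{avg}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[The HK Dynamics on the Circle for a Continuum of Agents]{The Hegselmann-Krause Dynamics on the Circle Need Not Converge for a Continuum of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}

In this note, we show that the convergence theorem for Hegselmann-Krause (HK) systems on the circle does not extend to a continuum of agents. With influence radius $1$ and any perimeter $p>2$, there is an absolutely continuous initial distribution whose trajectory has no weak limit, even up to rotation.

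For $n$ agents, convergence was proved by Hegarty, Martinsson, and Wedin~\cite{HMW} and, along the same lines, by Charron-Bost, F\"ugger, and Nowak~\cite{CBFN}. Let $\dot x_i(t)$ be the displacement of agent~$i$ at step~$t$, and let
$$K_s=\sum_{t\in\IN}\sum_{i=1}^n|\dot x_i(t)|^s$$
be the $s$-kinetic energy~\cite{Cha}. The proof in~\cite{CBFN} bounds $K_2$, deduces that the influence graph stops changing, and concludes that $K_1$ is finite. The Lyapunov function of the first step has a counterpart for a continuum~\cite{BHT}, but the second step relies on the number of agents. This raises the question of whether $K_1/n$, the mean distance travelled by an agent, is bounded on a given circle independently of~$n$. We prove that it is not. More precisely, the following holds for every $p>2$.
\begin{enumerate}
\item An absolutely continuous population can condense into $\lceil p\rceil-1$ clusters whose gaps follow, in logarithmic time, any prescribed path that is slow enough and keeps the gaps uniformly larger than~$1$ (Theorem~\ref{thm:main}). For instance, if $p=3$, the arc from one cluster to the other can have length
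$$\tfrac32+\tfrac1{10}\sin(\log t)+O(t^{-1/2})\,.$$
\item Every nonempty compact connected set of such gap vectors is the set of limiting gap vectors of some trajectory (Corollary~\ref{cor:limit}).
\item There is a density such that $n$ agents drawn independently from it almost surely satisfy $K_1\ge c\,n\log\log n$ for all large $n$, with $c>0$ depending only on $p$ (Theorem~\ref{thm:finite}).
\end{enumerate}
The densities are specially constructed, and we do not claim that they are bounded.

The mechanism starts from an observation of Blondel, Hendrickx, and Tsitsiklis~\cite{BHT}: a few agents between two clusters slowly pull them together. On the circle, shortening one gap lengthens another, so such bridges work against each other. We let each bridge lose its agents on a prescribed schedule. The masses of the bridges tend to zero but are not summable in time, and their ratios determine the gaps.

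A bridge can lose agents gradually if it sits at distance~$1$ from the heavier cluster and sees only part of it. This geometry comes from Wedin and Hegarty's example of non-consensus on the line~\cite{WH}, where the bridges vanish at least geometrically and the clusters hardly move. The position is unstable, and the main difficulty is to keep the right mass there at all times. In the spirit of the Lyapunov-Perron method, we compute the clusters forward in time and the bridges backward (Section~\ref{sec:frames}). We then derive the motion of the gaps (Section~\ref{sec:gaps}) and match the two computations by a fixed point theorem (Section~\ref{sec:main}). Finite systems are treated in Section~\ref{sec:finite}.

The earlier examples of non-convergence that we know of change the model in other ways. They use a population of infinite mass on the line~\cite{BHT}, or agents with different radii~\cite{ET,HOW}. For a continuum on the line with symmetric weights and continuous time, Hendrickx and Olshevsky~\cite{HO} show that the distribution always converges, although individual opinions need not. Here the mass is finite, all agents have the same radius, and the distribution itself keeps moving.

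\subsection*{Notation}
\subsubsection*{The HK dynamics for a continuum}

Fix $p>2$. A \emph{population} is a probability measure $\mu$ on $\IR/p\IZ$, which we regard as a $p$-periodic measure on $\IR$. A point $x$ \emph{sees} the interval $[x-1,x+1]$. We let
$$d_\mu(x)=\mu([x-1,x+1])\quad\text{and}\quad F_\mu(x)=\frac1{d_\mu(x)}\int_{[x-1,x+1]}z\,d\mu(z)\,.$$
The map $F_\mu$ is defined wherever $d_\mu>0$, hence $\mu$-almost everywhere. It is nondecreasing and commutes with translation by $p$. An \emph{HK trajectory} is a sequence of populations such that
$$\mu_{t+1}=(F_{\mu_t})_*\,\mu_t\,.$$
This is the continuum model of~\cite{BHT} placed on the circle. For $n$ atoms of mass $1/n$, it is the dynamics of~\cite{CBFN,HMW}. We write $|E|$ for the Lebesgue measure of $E$, and $W_1$ for the Wasserstein distance on the circle.

\subsubsection*{Shapes}

Let $k=\lceil p\rceil-1$, so that $k\ge2$ and $0<p-k\le1$. Clusters are indexed by $a\in\IZ$. Replacing $a$ by $a+k$ translates positions by $p$ and leaves all other quantities unchanged. The \emph{shape} of a sequence of positions $(y_a)$ is the vector $e$ given by $e_a=y_{a+1}-y_a-1$. If $e$ lies in the open simplex
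$$\Delta=\{e\in(0,\infty)^k \ :\ e_1+\dots+e_k=p-k\}\,,$$
then every population carried by the points $y_a$ is an equilibrium.

A path $g:[0,\infty)\to\Delta$ is \emph{slow} if it stays in a compact subset of $\Delta$ and each function $\log g_a$ is $\frac14$-Lipschitz.

\section{Clusters and bridges}\label{sec:frames}

We fix a slow path $g$ and a number $\gamma>0$ such that $g_a\ge3\gamma$ for all $a$; note that $\gamma\le1/6$. Let $\eta=\gamma/4$ and $\kappa=\eta/50$. Let $M_1,\dots,M_k$ have sum~$1$ and satisfy $M_{a+1}=\kappa M_a$ for $1\le a<k$. For every $a\in\IZ$, we then have
$$N_a:=\min(M_a,M_{a+1})\le\kappa\max(M_a,M_{a+1})\,.$$
Arguments about two consecutive clusters are written for $M_a>M_{a+1}$. The other case is the mirror image.

Let $\tau$ be a large number. The positive constants $c,C,C_0,C_1,\dots$ and those implied by $O(\cdot)$ depend only on $p$ and $g$, and $\tau$ is chosen after them. For $t\ge-1$, we let
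$$h_t=(t+\tau)^{-1/2},\qquad g^t=g(\log(t+\tau)),\qquad m_a(t)=\frac{h_t}{N_a\,g^t_a}\,,$$
and for $t\ge0$,
$$\ell_a(t)=m_a(t-1)-m_a(t),\qquad M_a(t)=M_a-\tfrac12\big(m_{a-1}(t-1)+m_a(t-1)\big)\,.$$
Since $g$ is slow, $\log\big(m_a(t-1)/m_a(t)\big)$ lies between $\frac14$ and $\frac34$ times $\log\frac{t+\tau}{t+\tau-1}$. Hence
\begin{equation}\label{eq:sizes}
m_a(t)\le m_a(t-1)\le Ch_t,\qquad ch_t^3\le\ell_a(t)\le Ch_t^3,\qquad |g^{t+1}-g^t|\le Ch_t^2\,.
\end{equation}
Finally, let $B_0=1/h_0$ and $B_{t+1}=C_2h_t^{-3}B_t$. The constant $C_2\ge1$, and the constant $C_1\ge1$ below, are chosen in the proof of Proposition~\ref{prop:forward}.

A \emph{frame at time $t$} consists, for each $a$, of three points $u_a<y_a<w_a$ and a measure $\chi_a$ on $\IR$, called a \emph{cluster}, with the following properties.
\begin{itemize}
\item[(F1)] The mass of $\chi_a$ is $M_a(t)$. Its support and the points $u_a,w_a$ lie within $\eta/2$ of $y_a$.
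\item[(F2)] On the \emph{core} $[u_a,w_a]$, the measure $\chi_a$ has a density bounded by $B_t$. Both $[u_a,y_a]$ and $[y_a,w_a]$ have mass $M_a(0)/2$.
\item[(F3)] We have $w_a-u_a\le C_1h_t$ and $\int|x-y_a|\,d\chi_a(x)\le C_1h_t$.
\end{itemize}
The frame is \emph{good} if the shape $e$ of $(y_a)$ satisfies $e_a\ge\gamma$ for all $a$. In that case
\begin{equation}\label{eq:good}
4\eta\le e_a\le1-4\eta\quad\text{and}\quad e_a+e_{a+1}\le1\,.
\end{equation}
In a good frame, we define the \emph{zones} $Z_a=[y_a-\eta,y_a+\eta]$, the \emph{arcs} $I_a=(y_a+\eta,y_{a+1}-\eta)$, and the \emph{ridges}
$$H_a=\begin{cases}(y_a+1,\ w_a+1)&\text{if }M_a>M_{a+1}\,,\\ (u_{a+1}-1,\ y_{a+1}-1)&\text{otherwise.}\end{cases}$$
Thus a ridge is a translate of one half of the core of the heavier adjacent cluster. The set $I_a\setminus\overline H_a$ consists of two intervals, the \emph{slopes}, whose lengths lie in $[\eta,1]$.

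\begin{lem}\label{lem:geometry}
In a good frame, the following holds.
\begin{enumerate}
\item We have $Z_a-1\subset I_{a-1}$ and $Z_a+1\subset I_a$. So a point of $Z_a$ sees all of $\chi_a$ and nothing of the other clusters.
\item A point of $\overline H_a$ sees all of the lighter of $\chi_a,\chi_{a+1}$, and nothing of $\chi_b$ for $b\notin\{a,a+1\}$. One of the intervals $H_a\pm1$ is half of a core. The other lies in a slope, and its closure lies in an arc.
\item Each of the intervals $(y_a,y_a+\eta)-1$ and $(y_a-\eta,y_a)+1$ lies in a slope.
\end{enumerate}
\end{lem}

\begin{proof}
The first point follows from~\eqref{eq:good}.

For the second, $H_a-1=(y_a,w_a)$. The interval $H_a+1$ has length at most $\eta/2$, and its left endpoint is
$$y_a+2=y_{a+1}+(1-e_a)=y_{a+2}-(e_a+e_{a+1})\,.$$
So its closure lies in $I_{a+1}$. The ridge $H_{a+1}$ either begins at $y_{a+1}+1=y_a+2+e_a$ or ends at $y_{a+2}-1\le y_a+2$. In both cases $\overline H_{a+1}$ misses the open interval $H_a+1$.

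For the third, $(y_a-1,y_a-1+\eta)$ lies in $I_{a-1}$. The ridge $H_{a-1}$ either begins at $y_{a-1}+1\ge y_a-1+4\eta$ or ends at $y_a-1$. The other interval is treated symmetrically.
\end{proof}

A \emph{load at time $t$} is a family $\nu=(\nu_a)$ of absolutely continuous measures on $[0,1]$, where $\nu_a$ has mass $m_a(t)$. Given a good frame and a load, the \emph{bridge} $\lambda_a$ is the following measure on $I_a$. On each of the two slopes, it is uniform with mass $\ell_a(t)/2$. On the ridge, it is the image of $\nu_a$ under the increasing affine map from $[0,1]$ onto $\overline H_a$. The mass of $\lambda_a$ is $m_a(t-1)$, so
$$\mu=\sum_{a\in\IZ}(\chi_a+\lambda_a)$$
is a population. We write $F=F_\mu$ and $d=d_\mu$. By~\eqref{eq:sizes}, the density of $\mu$ on the slopes lies in $[ch_t^3,1]$.

Every point has a whole cluster within distance $1-\eta$. Hence $c\le d(x)\le1$ and $|F(x)-x|\le1-c$ for all $x$. Suppose that $J$ is an open interval and that $\mu$ has a density $\rho$ on $J-1$ and $J+1$. Then $F$ is locally absolutely continuous on $J$, and differentiating the quotient gives, as in~\cite[Lemma~2.5]{WH},
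$$d(x)F'(x)=\big(1+x-F(x)\big)\rho(x+1)+\big(1-x+F(x)\big)\rho(x-1)\,.$$
Therefore, almost everywhere on $J$,
\begin{equation}\label{eq:derivative}
c\,\big(\rho(x-1)+\rho(x+1)\big)\le F'(x)\le C\,\big(\rho(x-1)+\rho(x+1)\big)\,.
\end{equation}

We first move the frame forward. Let $V_a$ be the closed interval between the ridges $H_{a-1}$ and $H_a$, and let
$$\chi_a^+=F_*(\mu|_{V_a}),\qquad u_a^+=F(u_a),\qquad y_a^+=F(y_a),\qquad w_a^+=F(w_a)\,.$$
It is essential that the estimates below hold however concentrated the load is.

\begin{prop}\label{prop:forward}
For every good frame and every load at time $t$, these data form a frame at time $t+1$. Moreover,
$$|y_a^+-y_a|\le Ch_t,\qquad F(V_a)\subset[y_a^+-\eta/2,\ y_a^++\eta/2]\,,$$
and $F$ is strictly increasing and $CB_t$-Lipschitz on $\overline H_a$.
\end{prop}

\begin{proof}
Let $\yb_a$ be the barycenter of $\chi_a$. By Lemma~\ref{lem:geometry}(1), for $x\in Z_a$ we have
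\begin{equation}\label{eq:zone}
F(x)-\yb_a=\frac1{d(x)}\int_{[x-1,x+1]}(z-\yb_a)\,d(\lambda_{a-1}+\lambda_a)(z)\,.
\end{equation}
Hence $|F(x)-\yb_a|\le C_0h_t$, where $C_0$ does not depend on $C_1$ or $C_2$. Apart from $\chi_a$, the interval $V_a$ carries only two slopes, of mass $O(h_t^3)$. So both $w_a^+-u_a^+$ and $\int|x-y_a^+|\,d\chi_a^+$ are at most $2C_0h_t+O(h_t^3)$. This gives (F3) at time $t+1$ for a suitable $C_1$, which we now fix. Since $|\yb_a-y_a|\le Ch_t$, we also get $|y_a^+-y_a|\le Ch_t$.

Next we locate the images of the endpoints of $H_a$, using Lemma~\ref{lem:geometry}(2). The point $y_a+1$ sees a part of $\chi_a$ of mass at least $M_a(0)/2\ge M_a/4$. By (F3),
$$|F(y_a+1)-y_a|\le\frac{2M_{a+1}+Ch_t}{M_a/4}\le8\kappa+Ch_t\le\eta/4\,.$$
The point $w_a+1$ sees all of $\chi_{a+1}$. It sees a part of $\chi_a$ of mass at most $M_a(t)-M_a(0)=O(h_0)$, and parts of bridges of mass $O(h_t)$. Hence
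$$|F(w_a+1)-y_{a+1}|\le Ch_0\le\eta/4\,.$$
Thus $F$ maps both endpoints of each $V_a$, and so all of $V_a$, to within $\eta/4$ of $y_a$. This proves the inclusion for $F(V_a)$. It also proves (F1), since $M_a(t+1)=M_a(t)+\frac12(\ell_{a-1}(t)+\ell_a(t))$.

By~\eqref{eq:derivative} and Lemma~\ref{lem:geometry}(1) and~(3), the map $F$ is locally absolutely continuous on the interior of $Z_a$, with $F'\ge ch_t^3$. So the preimages of the two halves of the new core are the two halves of the old one, and the density on the new core is at most $B_t/(ch_t^3)$. This gives (F2) for a suitable $C_2$.

Finally, \eqref{eq:derivative} and Lemma~\ref{lem:geometry}(2) give $ch_t^3\le F'\le CB_t$ on $H_a$. The map $F$ is continuous on $\overline H_a$ because $\mu$ has no atom in $\overline H_a\pm1$.
\end{proof}

We now move a load backward. Suppose that the new frame is good too, and let $\nu^+$ be a load at time $t+1$. They determine arcs $I_a^+$, ridges $H_a^+$, bridges $\lambda_a^+$, and a population $\mu^+$. Let $f_a$ be the increasing affine map from $[0,1]$ onto $\overline H_a$ followed by $F$. By Proposition~\ref{prop:forward}, $f_a$ is a homeomorphism onto an interval that contains $I_a^+$. We define the \emph{pullback} $P=(P_a)$ by
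$$P_a(E)=\lambda_a^+(f_a(E))\quad\text{for Borel sets }E\subset[0,1]\,.$$
The mass of $P_a$ is that of $\lambda_a^+$, namely $m_a(t)$.

\begin{prop}\label{prop:backward}
The pullback has the following properties.
\begin{enumerate}
\item If $\nu=P$, then $F_*(\mu|_{H_a})=\lambda_a^+$ for all $a$, and $F_*\mu=\mu^+$.
\item There is a number $\Lambda_t\ge1$, independent of the frame and the loads, such that every Borel set $E$ satisfies $P_a(E)\le\Lambda_t|E|+\nu_a^+(E')$ for some Borel set $E'$ with $|E'|\le\Lambda_t|E|$.
\item The new frame depends continuously on the old frame and on $\nu$. Where it is defined, $P$ depends continuously on these and on $\nu^+$. Here measures carry the weak topology.
\end{enumerate}
\end{prop}

\begin{proof}
The first point follows from the definitions, since the intervals $V_a$ and $H_a$ partition $\IR$.

For the second, $|f_a(E)|\le CB_t|E|$, and $\lambda_a^+$ has density at most $1$ on the slopes. Let $E'$ be the set $f_a(E)\cap H_a^+$, rescaled to $[0,1]$. By (F2) we have $|H_a^+|\ge c/B_{t+1}$, so we may take $\Lambda_t=CB_tB_{t+1}$.

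For the third, consider a convergent sequence of data. The associated populations $\mu^{(j)}$ converge weakly to $\mu$, and their restrictions to the intervals $V_a^{(j)}$ converge weakly to $\mu|_{V_a}$. Since $d\ge c$, we have $F^{(j)}(x_j)\to F(x)$ whenever $x_j\to x$ and neither $x-1$ nor $x+1$ is an atom of $\mu$. Atoms of $\mu$ can only lie in the zones, outside the cores. By Lemma~\ref{lem:geometry}, the condition on $x$ holds on every $Z_a$ and every $\overline H_a$. It fails at only countably many points of the arcs, so it holds $\mu$-almost everywhere.

Hence the points $u_a^+,y_a^+,w_a^+$ converge. So do the clusters $\chi_a^+$, because this kind of almost everywhere convergence of maps preserves weak convergence of image measures~\cite[Theorem~5.5]{Bil}. Moreover $f_a^{(j)}\to f_a$ pointwise, and the new bridges converge weakly to the atomless measure $\lambda_a^+$. So the distribution functions of the pullbacks converge.
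\end{proof}

\section{The vector of gaps}\label{sec:gaps}

As the frame at time $0$, we take points $y_a$ of shape $g^0$, and we let $\chi_a$ be uniform with mass $M_a(0)$ on $[u_a,w_a]=[y_a-h_0/2,\,y_a+h_0/2]$. Given a sequence of loads $(\nu(t))_{t\in\IN}$, Proposition~\ref{prop:forward} produces frames at times $1,2,\dots$, up to and including the first one that is not good. We denote their shapes by $e(t)$.

We say that step $t$ is \emph{exact} if the frames at times $t$ and $t+1$ are good and $\nu(t)$ is the pullback of $\nu(t+1)$. An exact step is a step of the HK dynamics.

The pull of a bridge on the heavier cluster depends on how much of that cluster it sees, and we have no direct control over this. However, an agent that remains on the ridge hardly moves, so the forces on it nearly cancel. This determines the pull.

\begin{prop}\label{prop:force}
If step $t$ is exact, then the barycenters of the clusters satisfy
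$$\yb_a(t+1)-\yb_a(t)=\frac{h_t}{M_a^2}\left(\frac{e_a(t)}{g_a^t}-\frac{e_{a-1}(t)}{g_{a-1}^t}\right)+O(h_t^2)\,.$$
\end{prop}

\begin{proof}
We use the notation of Section~\ref{sec:frames} and write $h=h_t$. Let $R_a$ be the set of $z\in H_a$ with $F(z)\in H_a^+$. By exactness, $\lambda_a(R_a)=m_a(t+1)=m_a(t)+O(h^3)$, and the rest of the bridge has mass $O(h^3)$.

Let $q(z)=\chi_a([z-1,z+1])$. If $z\in R_a$, then both $z$ and $F(z)$ equal $y_a+1+O(h)$, so $F(z)-z=O(h)$. On the other hand, Lemma~\ref{lem:geometry}(2) and (F3) give
$$d(z)\big(F(z)-z\big)=\int_{[z-1,z+1]}(x-z)\,d\mu(x)=-q(z)+M_{a+1}e_a+O(h)\,.$$
Hence $q(z)=N_ae_a+O(h)$ on $R_a$. On this set we also have $z-\yb_a=1+O(h)$ and $z-\yb_{a+1}=-e_a+O(h)$, and $z$ sees all of $\chi_{a+1}$. Since $m_a(t)N_a=h/g_a^t$, we obtain
\begin{align*}
\iint_{|x-z|\le1}(z-\yb_a)\,d\chi_a(x)\,d\lambda_a(z)&=h\,e_a/g_a^t+O(h^2)\,,\\
\iint_{|x-z|\le1}(z-\yb_{a+1})\,d\chi_{a+1}(x)\,d\lambda_a(z)&=-h\,e_a/g_a^t+O(h^2)\,.
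\end{align*}
The mirror argument gives the same two formulas when $M_a<M_{a+1}$.

By definition of $\chi_a^+$,
$$M_a(t+1)\big(\yb_a(t+1)-\yb_a(t)\big)=\int\big(F(x)-\yb_a\big)\,d\chi_a(x)+O(h^3)\,.$$
We substitute~\eqref{eq:zone} and apply the two formulas to $\lambda_a$ and $\lambda_{a-1}$, respectively. The result follows because $M_a(t+1)$, and $d(x)$ for $x\in Z_a$, both equal $M_a+O(h)$.
\end{proof}

So each cluster is driven by a difference of two tensions; compare the exact formula for finite systems in~\cite[Lemma~2.2]{YG}. The masses $m_a(t)$ were chosen so that all the tensions agree precisely when $e(t)=g^t$.

\begin{cor}\label{cor:tracking}
If the steps $0,\dots,T-1$ are exact, then $|e(T)-g^T|\le Ch_T$.
\end{cor}

\begin{proof}
Let $\xi_a(t)=\yb_{a+1}(t)-\yb_a(t)-1-g_a^t$. The entries of $\xi(t)\in\IR^k$ sum to zero, $\xi(0)=0$, and $\xi(t)=e(t)-g^t+O(h_t)$. Define linear maps by
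$$(\nabla_t\xi)_a=\frac{\xi_a}{g_a^t}-\frac{\xi_{a-1}}{g_{a-1}^t},\qquad (Q_t\xi)_a=\frac{(\nabla_t\xi)_a}{M_a^2}-\frac{(\nabla_t\xi)_{a+1}}{M_{a+1}^2},\qquad A_t=I-h_tQ_t\,.$$
By Proposition~\ref{prop:force} and~\eqref{eq:sizes}, for $t<T$,
$$\xi(t+1)=A_t\,\xi(t)+O(h_t^2)\,.$$
Like the matrix that governs the position differences in~\cite{CBFN}, the matrix $A_t$ is column-stochastic. In particular it preserves the hyperplane of vectors with zero sum.

For the inner product $\langle\xi,\zeta\rangle_t=\sum_{a=1}^k\xi_a\zeta_a/g_a^t$, summation by parts gives
$$\langle Q_t\xi,\zeta\rangle_t=\sum_{a=1}^kM_a^{-2}(\nabla_t\xi)_a(\nabla_t\zeta)_a\,.$$
So $Q_t$ is self-adjoint and nonnegative, and its kernel is spanned by $g^t$, which is not in the hyperplane. Since $g$ stays in a compact subset of $\Delta$, the eigenvalues of $Q_t$ on the hyperplane lie in $[c,C]$. Moreover $\|\cdot\|_{t+1}\le(1+Ch_t^2)\|\cdot\|_t$. Hence $E_t=\|\xi(t)\|_t$ satisfies
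$$E_{t+1}\le(1-c_3h_t)E_t+C_3h_t^2\,.$$
Let $C_4=2C_3/c_3$. If $E_t\le C_4h_t$, then $E_{t+1}\le C_4h_t(1-c_3h_t/2)\le C_4h_{t+1}$, because $h_{t+1}\ge h_t(1-h_t^2/2)$ and $h_t\le c_3$. We conclude by induction.
\end{proof}

\section{Non-convergence for a continuum of agents}\label{sec:main}

It remains to find loads for which all the steps are exact. We use the Schauder-Tychonoff theorem: a continuous map from a nonempty compact convex subset of a Hausdorff locally convex space to itself has a fixed point.

\begin{prop}\label{prop:fixed}
There is a sequence of loads for which every step is exact.
\end{prop}

\begin{proof}
Define $D_{t,s}$ for $t\le s$ by $D_{s,s}=0$ and $D_{t,s}=\Lambda_t(1+D_{t+1,s})$. Let $\cK_t$ be the set of $k$-tuples $(\nu_a)$ of measures on $[0,1]$, of masses $m_a(t)$, such that
\begin{equation}\label{eq:K}
\nu_a(E)\le D_{t,s}|E|+m_a(s)\quad\text{for all Borel sets $E$ and all }s\ge t\,.
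\end{equation}
Since $m_a(s)\to0$, such measures are absolutely continuous, so the elements of $\cK_t$ are loads. The set $\cK_t$ is convex and contains the uniform load $U(t)$. By outer regularity, it suffices to check~\eqref{eq:K} on open sets, so $\cK_t$ is weakly closed and hence compact. By Proposition~\ref{prop:backward}(2), any pullback of an element of $\cK_{t+1}$ lies in $\cK_t$. The product $\cK=\prod_t\cK_t$ is compact, convex, and metrizable.

Let $\varphi:\IR\to[0,1]$ be continuous, equal to $0$ on $(-\infty,\gamma]$, and equal to $1$ on $[2\gamma,\infty)$. For a sequence of loads in $\cK$, let $\theta_0=1$ and
$$\theta_{t+1}=\begin{cases}\theta_t\,\varphi\big(\min_ae_a(t+1)\big)&\text{if }\theta_t>0\,,\\ 0&\text{otherwise.}\end{cases}$$
If $\theta_t>0$, the frames up to time $t$ are good, so $e(t+1)$ is defined.

Each $\theta_t$ is continuous on $\cK$, by induction on $t$. Indeed, on the open set $\{\theta_t>0\}$ the frames up to time $t+1$ vary continuously by Proposition~\ref{prop:backward}(3). At the other points, continuity of $\theta_{t+1}$ follows from $0\le\theta_{t+1}\le\theta_t$.

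On $\{\theta_{t+1}>0\}$, the pullback $P(t)$ of $\nu(t+1)$ is defined and continuous. Therefore
$$\Psi(\nu)(t)=\theta_{t+1}P(t)+(1-\theta_{t+1})U(t)\,,$$
with the first term omitted if $\theta_{t+1}=0$, defines a continuous map $\Psi:\cK\to\cK$. Let $\nu$ be a fixed point.

We show by induction that $\theta_t=1$ for all $t$. Suppose that $\theta_t=1$. Then $\theta_s=1$ for $s\le t$, so the steps $0,\dots,t-1$ are exact. Corollary~\ref{cor:tracking} gives $e_a(t)\ge3\gamma-Ch_0$, and Proposition~\ref{prop:forward} gives $|e_a(t+1)-e_a(t)|\le Ch_0$. Since $\tau$ is large, $e_a(t+1)\ge2\gamma$, and so $\theta_{t+1}=1$. Thus all the frames are good and $\nu(t)=P(t)$ for all $t$.
\end{proof}

From now on $\tau$ is fixed, and the constants may depend on it.

\begin{thm}\label{thm:main}
Let $p>2$ and $k=\lceil p\rceil-1$, and let $g$ be a slow path in $\Delta$. There are an HK trajectory $(\mu_t)$ on the circle of perimeter $p$ with $\mu_0$ absolutely continuous, masses $M_1>\dots>M_k>0$, and points $y_a(t)$ such that, as $t\to\infty$,
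$$W_1\Big(\mu_t,\ \sum_{a=1}^kM_a\,\delta_{y_a(t)}\Big)=O(t^{-1/2})\quad\text{and}\quad y_{a+1}(t)-y_a(t)=1+g_a(\log t)+O(t^{-1/2})\,.$$
\end{thm}

\begin{proof}
Let $\mu_t$ be the populations given by the loads of Proposition~\ref{prop:fixed} and their frames. They form an HK trajectory by Proposition~\ref{prop:backward}(1). The initial clusters and bridges are absolutely continuous. The first estimate follows from (F3) and~\eqref{eq:sizes}. The second follows from Corollary~\ref{cor:tracking} and from $g^t=g(\log t)+O(1/t)$.
\end{proof}

\begin{cor}\label{cor:limit}
Let $p>2$, and let $\Gamma\subset\Delta$ be nonempty, compact, and connected. There is an HK trajectory with $\mu_0$ absolutely continuous whose weak accumulation points are equilibria with $k$ atoms, and such that the set of their shapes is exactly $\Gamma$. If $\Gamma$ has more than one point, the trajectory does not converge, even up to rotation.
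\end{cor}

\begin{proof}
Any two points of $\Gamma$ are joined by finite chains in $\Gamma$ with arbitrarily small steps. Hence there is a sequence in $\Gamma$ whose steps tend to $0$ and which accumulates at every point of $\Gamma$. We join its consecutive terms by segments. These lie in the convex hull of $\Gamma$, a compact subset of $\Delta$. Spending the same sufficiently long time on each segment, we obtain a slow path $g$ whose set of accumulation points is $\Gamma$. The sequence $g(\log t)$ has the same accumulation points, since $\log(t+1)-\log t\to0$.

We apply Theorem~\ref{thm:main} to $g$. The masses $M_a$ are distinct, so they identify the atoms of an accumulation point. Its shape is therefore well defined and invariant under rotation.
\end{proof}

These accumulation points all satisfy the stability condition of~\cite[Theorem~2]{BHT}: each gap exceeds $1+\kappa$, while the ratio of the smaller to the larger adjacent mass is at most $\kappa$. Also, pairs of agents at distance exactly $1$ have measure zero at all times. So the trajectories do not depend on whether such agents count as neighbors.

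\section{The kinetic energy of finite systems}\label{sec:finite}

We finally show that a finite sample follows the trajectory of Theorem~\ref{thm:main} for a long time. For regular initial data on the line, approximation by finite systems is studied in~\cite{BHT}. We have no global density bound, and the next lemma takes its place. We write $F_t=F_{\mu_t}$.

\begin{lem}\label{lem:dichotomy}
On every closed interval $J$ of length at most $c/B_t$, either $\mu_t$ has a density bounded by $B_t$, or $F_t$ is $CB_t$-Lipschitz.
\end{lem}

\begin{proof}
Let $S$ be the union of the sets $Z_a\setminus[u_a,w_a]$ and of the supports of the measures $\mu_t|_{H_a}$. Outside $S$, the measure $\mu_t$ has a density bounded by $B_t$.

The map $F_t$ sends the support of $\mu_t|_{H_a}$ into the closure of $I_a^+$. It sends the endpoints of $H_a$ to points at distance at least $\eta/2$ from $I_a^+$. Since $F_t$ is $CB_t$-Lipschitz on $\overline H_a$, the support stays at distance at least $\sigma=c/B_t$ from these endpoints. We may assume that $\sigma\le\eta$.

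We claim that no $s,s'\in S$ satisfy $|s'-s-1|<\sigma$. If one of them lay in a ridge $H_a$, the other would lie in $H_a\pm1$, which misses $S$ by Lemma~\ref{lem:geometry}(2). If both lie in zones, their distance is at most $2\eta$ or at least $1+2\eta$. This proves the claim.

Now let $|J|\le\sigma/2$. If $J$ misses $S$, the first alternative holds. Otherwise $J-1$ and $J+1$ have neighborhoods that miss $S$, and the second alternative follows from~\eqref{eq:derivative}.
\end{proof}

A \emph{quantile function} of a population $\mu$ is a nondecreasing map $X:\IR\to\IR$ with $X(\alpha+1)=X(\alpha)+p$ that sends Lebesgue measure to $\mu$. We fix one for $\mu_0$ and let $X_{t+1}=F_t\circ X_t$. We say that $\widetilde X$ is \emph{$\varepsilon$-close} to $X$ if
$$X(\alpha-\varepsilon)-\varepsilon\le\widetilde X(\alpha)\le X(\alpha+\varepsilon)+\varepsilon\quad\text{for all }\alpha\,.$$
This implies $\int_0^1|\widetilde X-X|\le(2p+2)\varepsilon$.

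\begin{prop}\label{prop:stability}
Let $\widetilde X$ be a quantile function of a population $\widetilde\mu$. If $\widetilde X$ is $\varepsilon$-close to $X_t$ and $0<\varepsilon\le c/B_t$, then $F_{\widetilde\mu}\circ\widetilde X$ is $CB_t\varepsilon$-close to $X_{t+1}$.
\end{prop}

\begin{proof}
Every point has a cluster of $\mu_t$ within distance $1-\eta$, so $d_{\widetilde\mu}>0$ everywhere if $c$ is small. We prove the upper inequality; the lower one is symmetric.

Fix $x$. Let $\tilde l<\tilde r$ be the endpoints of the interval $\{\alpha:|\widetilde X(\alpha)-x|\le1\}$, and let $l<r$ be those of $\{\alpha:|X_t(\alpha)-x-\varepsilon|\le1\}$. From $X_t(\alpha-\varepsilon)\le\widetilde X(\alpha)+\varepsilon$ we get $\tilde l\le l+\varepsilon$ and $\tilde r\le r+\varepsilon$. The average of a nondecreasing function over an interval is nondecreasing in both endpoints. Since $c\le r-l\le1$, it follows that
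$$F_{\widetilde\mu}(x)\le\avg_{[l+\varepsilon,\,r+\varepsilon]}\widetilde X\le\varepsilon+\avg_{[l+2\varepsilon,\,r+2\varepsilon]}X_t\le F_t(x+\varepsilon)+C\varepsilon\,.$$

Now fix $\alpha$ and let $z=X_t(\alpha+\varepsilon)$. Then $F_{\widetilde\mu}(\widetilde X(\alpha))\le F_t(z+2\varepsilon)+C\varepsilon$. We apply Lemma~\ref{lem:dichotomy} to $J=[z,z+2\varepsilon]$. In the first case $\mu_t(J)\le2B_t\varepsilon$, so $z+2\varepsilon\le X_t(\alpha+\varepsilon+3B_t\varepsilon)$ and
$$F_t(z+2\varepsilon)\le X_{t+1}(\alpha+\varepsilon+3B_t\varepsilon)\,.$$
In the second case, $F_t(z+2\varepsilon)\le X_{t+1}(\alpha+\varepsilon)+CB_t\varepsilon$.
\end{proof}

\begin{thm}\label{thm:finite}
For every $p>2$, there are a probability density on the circle of perimeter $p$ and a constant $c>0$ with the following property. If $x_1,x_2,\dots$ are drawn independently from this density, then almost surely, for all large $n$, the HK system with initial positions $x_1,\dots,x_n$ satisfies
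$$K_1\ge c\,n\log\log n\,.$$
\end{thm}

\begin{proof}
We take the population $\mu_0$ of Theorem~\ref{thm:main} for a nonconstant periodic slow path $g$. Then there are an index $a$ and times $t_1<t_2<\cdots$ with $\log t_j=O(j)$ and $|e_a(t_{j+1})-e_a(t_j)|\ge c$. So one of the points $y_a,y_{a+1}$ moves by at least $c/2$ between $t_j$ and $t_{j+1}$. The agents that start in the core of cluster $b$ have mass $M_b(0)$ and stay within $C_1h_t$ of $y_b(t)$. After discarding finitely many of the times $t_j$, we therefore have, for some $c_5>0$,
\begin{equation}\label{eq:swing}
\int_0^1|X_{t_{j+1}}-X_{t_j}|\ge c_5\quad\text{for all }j\,.
\end{equation}

By the Dvoretzky-Kiefer-Wolfowitz inequality~\cite{Mas}, the empirical distribution function of $n$ samples deviates from the true one by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$. By the Borel-Cantelli lemma, almost surely, for all large $n$ the sample has a left-continuous quantile function $\widetilde X_0$ that is $n^{-1/3}$-close to $X_0$. Let $\widetilde X_t$ be its evolution.

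Let $T=\lfloor(\log n)^{1/3}\rfloor$. Since $\log B_t=O(t\log t)$, we have
$$\prod_{t\le T}CB_t=\exp\big(O(T^2\log T)\big)=n^{o(1)}\,.$$
By Proposition~\ref{prop:stability} and induction, $\widetilde X_t$ is $n^{-1/4}$-close to $X_t$ for all $t\le T$, once $n$ is large. So~\eqref{eq:swing} holds for $\widetilde X$, with $c_5/2$ in place of $c_5$, whenever $t_{j+1}\le T$. There are at least $c\log T$ such indices~$j$.

An agent moves by at most $1<p/2$ per step, so its displacement has the same length on $\IR$ as on the circle. Hence
$$\frac{K_1}n=\sum_{t\in\IN}\int_0^1|\widetilde X_{t+1}-\widetilde X_t|\ge c\log T\ge c'\log\log n\,. \qedhere$$
\end{proof}

Proposition~\ref{prop:stability} applies equally to smooth positive densities that approximate $\mu_0$. Together with~\eqref{eq:swing}, it shows that on every circle with $p>2$, the mean distance travelled is unbounded over smooth positive initial densities. We do not know whether a single density bounded above and away from zero can fail to converge, nor whether the factor $\log\log n$ is optimal.

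\begin{thebibliography}{99}

\bibitem{Bil} P.~Billingsley. \emph{Convergence of Probability Measures}. Wiley, 1968.

\bibitem{BHT} V.~D. Blondel, J.~M. Hendrickx, and J.~N. Tsitsiklis. On Krause's multi-agent consensus model with state-dependent connectivity. \emph{IEEE Trans. Automat. Control}, 54(11):2586--2597, 2009. Extended version: arXiv:0807.2028.

\bibitem{CBFN} B.~Charron-Bost, M.~F\"ugger, and T.~Nowak. A proof of the convergence of the Hegselmann-Krause dynamics on the circle. arXiv:1504.05479, 2015.

\bibitem{Cha} B.~Chazelle. The total $s$-energy of a multiagent system. \emph{SIAM J. Control Optim.}, 49(4):1680--1706, 2011.

\bibitem{ET} S.~R. Etesami and B.~Touri. Heterogeneous Hegselmann-Krause dynamics need not converge. arXiv:2610.20783, 2026.

\bibitem{HMW} P.~Hegarty, A.~Martinsson, and E.~Wedin. The Hegselmann-Krause dynamics on the circle converge. arXiv:1410.7330, 2014.

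\bibitem{HOW} P.~Hegarty, D.~Ognissanti, and E.~Wedin. Non-convergence in heterogeneous Hegselmann-Krause dynamics: The bounded influence model. arXiv:2610.37246, 2026.

\bibitem{HO} J.~M. Hendrickx and A.~Olshevsky. On symmetric continuum opinion dynamics. arXiv:1311.0355, 2013.

\bibitem{Mas} P.~Massart. The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. \emph{Ann. Probab.}, 18(3):1269--1283, 1990.

\bibitem{WH} E.~Wedin and P.~Hegarty. The Hegselmann-Krause dynamics for continuous agents and a regular opinion function do not always lead to consensus. \emph{IEEE Trans. Automat. Control}, 60(9):2416--2421, 2015. arXiv:1402.7184.

\bibitem{YG} Q.~Ye and A.~Goel. A Hegselmann-Krause chain with cubic freezing time. arXiv:2612.23998, 2026.

\end{thebibliography}

\end{document}
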